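# The Stability Limit of Entry-Wise Power Scaling in Federated Learning Over the Air

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over the air saves bandwidth by letting the channel add up the workers' models. In the INFLOTA scheme of Fan, Wang, Huo and Tian, every model entry has its own set of workers and its own power scaling factor, computed from the current size of that entry. Noise that enlarges an entry therefore makes its next transmission noisier. We ask at which signal-to-noise ratio (SNR) this feedback can be kept stable. We answer exactly, as $D\to\infty$, for linear models with $D$ parameters, $D^a$ samples and $D^\phi$ independently fading subbands. The answer is a minimum of nested norms of one scalar gain, with an inner norm over the receiver noise and an outer norm over the fading. When this minimum is below one, INFLOTA is stable. When it exceeds one, the training loss diverges almost surely under every feasible selection and scaling policy, and INFLOTA attains the smallest possible rate. Three consequences follow. Frequency diversity never improves stability. Without regularization, no SNR suffices. Under weak regularization, mean-square analysis overstates the required SNR by at least the factor $(2-a)/a$.

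## I. Introduction

Phones, vehicles and sensors now hold much of the data on which models are trained. FL leaves these data in place: workers improve a common model locally, and a parameter server (PS) averages the results. With analog aggregation, the workers transmit simultaneously and the wireless channel computes the sum [2], [3].

An analog symbol must be scaled to fit the transmitter's power limit, but the PS cannot see the symbols in advance. Fan, Wang, Huo and Tian [1] resolve this by predicting the range of each entry from the previous global model. Their algorithm, INFLOTA, then selects workers and a power scaling factor for each entry separately. Their analysis takes the scaling factors as given, and concludes that channel noise affects the steady state but not convergence.

In the running algorithm, however, the scaling factors depend on past noise. Each entry undergoes a random multiplicative process, and the gradient step couples these processes. This raises a question that, to our knowledge, has not been studied: *at which SNR can entry-wise selection and scaling keep the model from blowing up?* Our contributions are as follows.

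- We derive the exact growth factor of the scheme for overparameterized linear models with smooth, strongly convex sample losses. It is given by a one-dimensional variational formula involving the numbers of parameters, samples and subbands.
- We prove that no feasible policy has a smaller growth factor, even if it knows every local gradient. INFLOTA is thus asymptotically optimal for stability among all policies obeying its power constraint.
- We obtain the critical SNR and a phase transition in the number of subbands. We also find a range of SNRs in which the expected loss diverges while the averaged model converges almost surely to the optimum.

Section II reviews related work, and Section III gives the system model. Section IV states the stability theorems. Section V derives the critical SNR, Section VI illustrates it, and Section VII concludes. The two main proofs are in the appendices.

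## II. Related Work

The closest wireless results concern sending models rather than model differences. Wei and Shen [4] normalize the model entries and show that an SNR growing like $t^2$ preserves the noiseless rate, whereas a constant SNR suffices for differences. Zhu *et al.* [5] assume a bound on the transmitted models and argue that accumulated noise is likely to prevent convergence. As in [1], the noise level in these bounds is controlled in advance, so they do not locate a stability threshold. Yang *et al.* [6] study heavy-tailed interference, whose tail index is a given property of the channel. The exponents below are instead set by the size of the learning problem.

Multiplicative recursions are a classical source of heavy tails [7], including in stochastic optimization [8]. The distinction between almost-sure and mean-square stability is also well known; see [9] for a recent discussion. Coupled multiplicative growth is studied by Bouchaud and Mézard [10], and by Bernard, Bouchaud and Le Doussal [11], who use random-energy heuristics for linear mean-field redistribution.

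We borrow several ideas. Fractional moments and domination by rare paths come from directed polymers [12], where signed weights lead to a special role for the exponent two [13]. Minima of nested norms occur in the generalized random energy model [14], [15]. Our converse steers its exponents by a regularized-leader rule from online learning [16]. Those works do not cover the present recursion, which is nonlinear, has signed coupling, and is controlled by an adaptive policy.

## III. System Model

### A. FL Model

Each of $U$ workers holds $K/U$ samples and has the loss

$$F_i(w)=E_i(w)+\frac\mu2\|w\|^2,\qquad E_i(w)=\frac UK\sum_{k=1}^{K/U}f(x_{i,k}^Tw;y_{i,k}),$$

where $w\in\mathbb R^D$ and $\mu\ge0$. Let $F$ and $E$ be the averages over the workers. Let $\mathcal R$ be the span of the feature vectors and $Q$ the orthogonal projector onto it. Then $E_i(w)=E_i(Qw)$ and $\nabla E_i\in\mathcal R$.

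With learning rate $\alpha$, put $c=1-\alpha\mu$ and $\theta=1+\alpha\mu$. In round $t$, worker $i$ computes

$$w_{i,t}=w_t-\alpha\nabla F_i(w_t)=cw_t-u_{i,t},\qquad u_{i,t}=\alpha\nabla E_i(w_t).$$

Superscripts index entries. We write $u_t=\frac1U\sum_iu_{i,t}$ and $\bar u_t^d=\max_i|u_{i,t}^d|$. The initial model $w_0$ is any fixed nonzero vector.

### B. Analog Aggregation Transmission Model

The entries are split into $M$ subbands of size $D/M$. The gain $h_{i,t}^d>0$ is constant within a subband, and is i.i.d. over workers, subbands and rounds. The receiver noise is i.i.d. $\mathcal N(0,\sigma_0^2)$, and $\mathrm{SNR}=P^{\max}/\sigma_0^2$.

Fix a nonempty set $\mathcal K\subseteq\{1,\dots,U\}$ of allowed group sizes. All sizes are allowed in [1], while $\mathcal K=\{U\}$ means no selection. For each entry, the PS chooses workers $S_t^d$ with $|S_t^d|\in\mathcal K$, a margin $\eta_t^d$ and a scaling factor $b_t^d>0$, subject to

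$$\frac KU\,\frac{b_t^d}{h_{i,t}^d}\big(|w_t^d|+\eta_t^d\big)\le\sqrt{P^{\max}}\quad(i\in S_t^d),\qquad \eta_t^d\ge\max_{1\le i\le U}|w_{i,t}^d-w_t^d|.\tag{1}$$

These are the constraint of problem P3 and Assumption 4 of [1]. A *feasible policy* is any rule satisfying (1). It may use the data, the history and all current gains, but not the current noise. Let $\mathcal F_t$ be the history before round $t$, and let $\mathcal G_t$ also contain that round's gains and decisions.

Channel inversion and post-processing give

$$w_{t+1}^d=cw_t^d-\tilde u_t^d+\sigma_t^dz_t^d,\qquad \sigma_t^d=\frac{U\sigma_0}{K|S_t^d|\,b_t^d}.\tag{2}$$

Here $\tilde u_t^d$ is the average of $u_{i,t}^d$ over $S_t^d$, and the $z_t^d$ are i.i.d. standard normal and independent of $\mathcal G_t$. We allow $\sigma_t^d=0$ when $|w_t^d|+\eta_t^d=0$.

For ordered gains $h_{(1)}\ge\dots\ge h_{(U)}$, define

$$G=\frac1{\max_{k\in\mathcal K}k\,h_{(k)}},\qquad g=\frac G{\sqrt{\mathrm{SNR}}}.$$

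Let $g_t^d$ be the value of $g$ for entry $d$ in round $t$. The smallest range allowed by (1) is $s_t^d=|w_t^d|+\max_i|(1-c)w_t^d+u_{i,t}^d|$. Thus every feasible policy satisfies

$$\sigma_t^d\ge g_t^ds_t^d,\qquad s_t^d\ge\max(|w_t^d|,\bar u_t^d),\qquad \big|s_t^d-\theta|w_t^d|\big|\le\bar u_t^d.\tag{3}$$

By INFLOTA we mean the following policy. Its margin is $\mathcal F_t$-measurable and exceeds the smallest feasible margin by at most a constant $\eta_0$. It selects the $k$ strongest workers, ordering equal gains at random, and uses the largest feasible $b_t^d$. It takes the smallest $k\in\mathcal K$ minimizing $(\sigma_t^d)^2+C_0^2/k$, for a constant $C_0$. This objective is a multiple of $R_t^{NC}[d]$ in [1]. Comparison with the $k$ that defines $G$ gives

$$\sigma_t^d\le g_t^d(s_t^d+\eta_0)+C_0.\tag{4}$$

The ranking of the workers is uniform and independent of the ordered gains. Hence, under INFLOTA and given $\mathcal F_t$, the selection error $\chi_t=u_t-\tilde u_t$ has mean zero and is independent across subbands.

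## IV. The Stability Analysis of FL with Entry-Wise Power Scaling

### A. Assumptions

We consider a sequence of problems with $D\to\infty$. Throughout, $1\le\Lambda=D^{o(1)}$.

**Assumption 1 (scaling and fading):** The quantities $U$, $\mathcal K$, $\mathrm{SNR}$, $c\in(0,1]$ and the law of the gains are fixed, and

$$\frac{\ln K}{\ln D}\to a\in(0,1),\qquad \frac{\ln M}{\ln D}\to\phi\in(0,1].$$

Also $\mathbb Eh<\infty$, and $\mathbb EG^p<\infty$ for $0<p<2$. Rayleigh fading satisfies these conditions for every $\mathcal K$.

**Assumption 2 (smoothness and convexity):** Each $E_i$ is convex and differentiable, $\nabla F$ is $L$-Lipschitz, and $\alpha\le1/L$. The function $\alpha E$ is $\Lambda^{-1}$-strongly convex on $\mathcal R$.

It follows that $F$ has a minimizer $w^*\in\mathcal R$ and that $w\mapsto cw-\alpha\nabla E(w)$ is $c$-Lipschitz. Since $UE-E_i$ is convex, each $\alpha\nabla E_i$ is $U$-Lipschitz.

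**Assumption 3 (spread features):** For all $d$, $Q_{dd}\ge K/(\Lambda D)$. For every $v\in\mathcal R$ and every set $J$ of entries,

$$\|v_J\|^2\le\Lambda\,\frac{\max(|J|,K)}D\,\|v\|^2.\tag{5}$$

In particular, $Q_{dd}\le\Lambda K/D$.

**Lemma 1.** *Let the features have i.i.d. standard normal entries and form the rows of $X$. Let $0<f_-\le f''\le f_+$ for fixed $f_\pm$, and take $L=\mu+f_+\|X\|^2/K$, $\alpha=1/L$ and $\mu/L=1-c$. Then Assumptions 2 and 3 hold with $\Lambda=64\ln D$, with probability tending to one.*

*Proof.* For a $k\times n$ standard Gaussian matrix with $k\le n$, all singular values lie within $\sqrt k+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [17]. By union bounds, with probability tending to one:

- the singular values of $X$ lie in $[\sqrt D/2,2\sqrt D]$;
- every column of $X$ has norm at least $\sqrt K/2$;
- $\|X_J\|\le4\sqrt{|J|\ln D}$ for every set $J$ of at least $K$ columns.

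The last item uses $x=2\sqrt{|J|\ln D}$ and at most $D^{|J|}$ sets of each size. Writing $v=X^T\xi$ now gives (5). Moreover, $Q_{dd}\ge K/(16D)$, and $\alpha E$ has modulus at least $cf_-/(16f_+)$ on $\mathcal R$. ∎

### B. The Growth Factor

When $u_{i,t}=0$ and the noise is as small as (3) permits, an entry is multiplied in each round by a copy of $c+\theta gz$. Define the nested norms of this gain by

$$\nu_q(g)=\big(\mathbb E_z|c+\theta gz|^q\big)^{1/q},\qquad m(p,q)=\big(\mathbb E_g\,\nu_q(g)^p\big)^{1/p}.$$

The *growth factor* is

$$\boxed{\;m_\star=\min\Big\{m(p,q):\ 0<p\le q\le2,\quad \frac\phi p+\frac{1-\phi}q=1-\frac a2\Big\}.\;}\tag{6}$$

For $r\in(\frac12,1)$, let $m_\star(r)$ be the same minimum with $r$ in place of $1-a/2$. Its feasible set is the segment

$$\frac1{q_\omega}=r-\omega\Big(r-\frac12\Big),\qquad \frac1{p_\omega}=r+\omega\,\frac{1-\phi}\phi\Big(r-\frac12\Big),\qquad\omega\in[0,1].\tag{7}$$

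On this segment, $q_\omega>1$ and $0<p_1\le p_\omega<2$. By dominated convergence and compactness, $m_\star(r)$ is continuous in $r$.

**Theorem 1.** *Adopt Assumptions 1–3. Let $1\le q\le2$ and $0<p\le q$, with $p<2$ and $\phi/p+(1-\phi)/q<1-a/2$. If $\lambda>m(p,q)$, then for all large $D$ there is a constant $C_D$ such that INFLOTA satisfies*

$$\mathbb E\|w_t\|^p\le C_D(1+\lambda^{pt})\qquad\text{for all }t.\tag{8}$$

*In particular, if $m_\star<1$, then $\sup_t\mathbb E\|w_t\|^p<\infty$ for some $p>0$ and all large $D$. If $\lambda>\max(1,m_\star)$, then for all large $D$,*

$$\limsup_{t\to\infty}\big(F(w_t)-F(w^*)\big)^{1/(2t)}\le\lambda\quad\text{almost surely}.$$

*Proof.* See Appendix A. ∎

**Theorem 2.** *Adopt Assumptions 1–3, and let $1<\lambda<m_\star$. For all large $D$, every feasible policy satisfies*

$$\liminf_{t\to\infty}\big(F(w_t)-F(w^*)\big)^{1/(2t)}\ge\lambda\quad\text{almost surely}.$$

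*Proof.* See Appendix B. ∎

*Remark 1 (Interpretation).* Through the gradient, an entry of size one leaks about $\sqrt K/D\approx D^{-(1-a/2)}$ into every other entry. Each of these copies is then multiplied by its own random gains, and the largest copies become the next sources. The constraint in (6) selects the norms in which all the copies together weigh as much as their source. There are two exponents because a copy can grow through unusual fading in its subband or through unusual noise in its own entry.

## V. The Critical SNR for Federated Learning over the Air

Put $q_a=2/(2-a)$, which lies in $(1,2)$.

### A. The Threshold

For $q>1$, the function $\nu_q(g)$ increases strictly from $c$ to infinity. Hence $m_\star$ decreases continuously and strictly from infinity to $c$ as the SNR grows. Theorems 1 and 2 therefore give a sharp threshold.

**Proposition 1.** *If $\mu=0$, then $m_\star>1$ at every SNR. If $\mu>0$, there is a unique $\mathrm{SNR}_c$ at which $m_\star=1$. For large $D$, INFLOTA is stable at any fixed SNR above this value, and every feasible policy diverges at any fixed SNR below it. If $\mathbb EG^2<\infty$, then for every $\phi$,*

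$$\mathrm{SNR}_c\sim\frac a{2-a}\cdot\frac{\mathbb EG^2}{2\alpha\mu}\qquad\text{as }\alpha\mu\to0.\tag{9}$$

*Proof.* Only (9) remains to be shown. Monotonicity of power means gives

$$\exp\mathbb E\ln\nu_{q_a}(g)\le m_\star\le m(q_a,q_a).$$

The lower bound forces $\mathrm{SNR}_c\to\infty$ as $c\to1$. With $x=\theta g/c$, write $(\nu_{q_a}(g)/c)^{q_a}=1+\psi(x)$. Then $0\le\psi(x)\le x^2$, and $\psi(x)\sim q_a(q_a-1)x^2/2$ as $x\to0$. By dominated convergence, both bounds equal

$$c\Big(1+(1+o(1))\,\frac{q_a-1}2\,\frac{\mathbb EG^2}{\mathrm{SNR}}\Big).$$

Set $m_\star=1$ and use $q_a-1=a/(2-a)$. ∎

In this regime, a smaller learning rate or a larger sample exponent $a$ raises the required SNR.

### B. The Effect of Frequency Diversity

Let $W=|c+\theta gz|^{q_a}/m(q_a,q_a)^{q_a}$ and $W_1=\mathbb E[W\mid g]$. Define

$$\phi_c=\frac{\mathbb E[W_1\ln W_1]}{\mathbb E[W\ln W]}.$$

By Jensen's inequality, $0<\phi_c<1$ whenever $g$ is not constant.

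**Proposition 2.** *The growth factor is nondecreasing in $\phi$. It equals $m(q_a,q_a)$ for $\phi\ge\phi_c$, and is strictly smaller for $\phi<\phi_c$.*

*Proof.* In (7), $p_\omega$ is nondecreasing in $\phi$, and $q_\omega$ does not depend on $\phi$. This proves the first claim.

Two applications of Hölder's inequality show that $\ln m$ is convex in $(1/p,1/q)$. Put $I=\mathbb E[W\ln W]$ and $I_1=\mathbb E[W_1\ln W_1]$. At $p=q=q_a$, the partial derivatives of $\ln m$ in $1/p$ and $1/q$ are $-I_1$ and $-(I-I_1)$. Differentiation under the expectation is valid because $g$ has a moment of order above $q_a$.

The derivative along (7) at $\omega=0$ is therefore $\frac{1-a}2(I-I_1/\phi)$. By convexity, $\omega=0$ is a minimizer exactly when this derivative is nonnegative. ∎

### C. Comparison with Mean-Square Analysis

**Proposition 3.** *Let $f$ be the squared loss, and suppose that*

$$m(q_a,q_a)<1<c^2+\theta^2\,\mathbb Eg^2.$$

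*For large $D$, INFLOTA satisfies $\mathbb E[F(w_t)-F(w^*)]\to\infty$, while $\frac1t\sum_{j<t}w_j\to w^*$ almost surely.*

*Proof.* The hypothesis implies $\mu>0$. Let $\Pi=I-Q$. Since $s_t^d\ge|\theta w_t^d+u_t^d|$ and $\Pi u_t=0$, we have $\|s_t\|\ge\theta\|\Pi w_t\|$. Also,

$$\Pi w_{t+1}=c\Pi w_t+\Pi\chi_t+\Pi(\sigma_t\odot z_t),$$

where $\odot$ is the entry-wise product. Because $\chi_t$ is centered, (3) gives

$$\mathbb E\|\Pi w_{t+1}\|^2\ge\big(c^2+(1-\Lambda K/D)\,\theta^2\,\mathbb Eg^2\big)\,\mathbb E\|\Pi w_t\|^2.$$

As $s_0\neq0$, we have $\mathbb E\|\Pi w_1\|^2>0$. The first claim follows from strong convexity.

Next apply (8) with $p=q$ slightly above $q_a$. The martingale differences $\zeta_t=\chi_t+\sigma_t\odot z_t$ then have uniformly bounded moments of an order $p>1$. For such differences, $\frac1t\sum_{j<t}\zeta_j\to0$ almost surely [18, Theorem 2.18]. Also $w_t/t\to0$, by the Borel–Cantelli lemma. Summing (2) gives

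$$\alpha\nabla^2F\sum_{j<t}(w_j-w^*)=w_0-w_t+\sum_{j<t}\zeta_j.$$

The Hessian is constant and invertible, so dividing by $t$ finishes the proof. ∎

A bound on the expected loss that is uniform in time thus needs $\mathrm{SNR}\ge\theta^2\mathbb EG^2/(1-c^2)$, which is asymptotic to $\mathbb EG^2/(2\alpha\mu)$. This exceeds (9) by the factor $(2-a)/a$. Under Rayleigh fading without selection, $\mathbb EG^2=\infty$. No such bound then exists at any SNR, although $\mathrm{SNR}_c$ is finite.

*Remark 2 (Scope).* The results are asymptotic in $D$, and do not cover $\phi=0$ or decide stability at $m_\star=1$. The convex-case objective of [1] has a weight that may grow with time. That variant is covered by Theorem 2 but not by Theorem 1. Under (1), the clipping step of [1] is never triggered, and we do not analyze smaller margins that would trigger it.

## VI. Numerical Illustration

The table evaluates the gap between the mean-square requirement and (9). These values come from the formulas, not from simulation.

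| Samples $K$ | Exponent $q_a$ | Ratio $(2-a)/a$ | Gap |
|---|---|---|---|
| $D^{1/4}$ | $8/7$ | $7$ | 8.5 dB |
| $D^{1/2}$ | $4/3$ | $3$ | 4.8 dB |
| $D^{3/4}$ | $8/5$ | $5/3$ | 2.2 dB |

## VII. Conclusion

Scaling each entry by its previous value turns receiver noise into multiplicative noise. For overparameterized linear models, we have shown that the resulting growth factor is the minimum (6). INFLOTA attains it, and no feasible policy improves on it. The formula determines the critical SNR and its dependence on the numbers of samples and subbands.

## Appendix A: Proof of Theorem 1

Constants $C$ are independent of $D$ and $t$, while constants $C_D$ are independent of $t$. With $\beta$ ranging over the subbands, put

$$\|v\|_{p,q}=\Big(\sum_\beta\|v_\beta\|_q^p\Big)^{1/p},\qquad \Xi=\frac{M^{1/p}(D/M)^{1/q}}{\sqrt D}.$$

Since $p\le q\le2$, we have $\|v\|\le\|v\|_{p,q}\le\Xi\|v\|$. The hypothesis on $(p,q)$ gives

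$$\Xi\sqrt{\Lambda K/D}\to0.\tag{10}$$

Let $\bar p=\min(p,1)$. For a random vector $v$, write $[v]=(\mathbb E\|v\|_{p,q}^p)^{\bar p/p}$, and use the absolute value in place of the norm for scalars. This functional is subadditive. Put $Y_t=\Xi\|Q(w_t-w^*)\|$. By Assumption 2,

$$\|\bar u_t\|_{p,q}\le\Xi\|\bar u_t\|\le U^2Y_t+C_D.\tag{11}$$

*Step 1: the whole model.* Write $w_{t+1}=v+e$, where $v^d=cw_t^d+\theta g_t^d|w_t^d|z_t^d$. Since $p\le q$, Jensen's inequality gives

$$\mathbb E\big[\|v_\beta\|_q^p\mid\mathcal G_t\big]\le\nu_q(g_\beta)^p\,\|w_{t,\beta}\|_q^p.$$

Hence $[v]\le m(p,q)^{\bar p}[w_t]$. By (2)–(4),

$$|e^d|\le(1+g_t^d|z_t^d|)\,\bar u_t^d+(g_t^d\eta_0+C_0)|z_t^d|.$$

The same Jensen step, together with (11), yields

$$[w_{t+1}]\le m(p,q)^{\bar p}[w_t]+C[Y_t]+C_D.\tag{12}$$

*Step 2: the component in $\mathcal R$.* The noiseless update is $c$-Lipschitz, fixes $w^*$ and commutes with $Q$. Therefore

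$$Y_{t+1}\le cY_t+\Xi\|Q\chi_t\|+\Xi\|Q(\sigma_t\odot z_t)\|.$$

By (5), the columns of $Q$ in one subband form a matrix of squared norm at most $\delta_0=\Lambda\max(1/M,K/D)$, and $\delta_0\to0$. The subband components of $\chi_t$ are conditionally independent and centered, with $|\chi_t^d|\le2\bar u_t^d$. Thus

$$\mathbb E\big[\|Q\chi_t\|^2\mid\mathcal F_t\big]\le4\delta_0\|\bar u_t\|^2.$$

For the noise term,

$$\mathbb E\big[\|Q(\sigma_t\odot z_t)\|^2\mid\mathcal G_t\big]=\sum_dQ_{dd}(\sigma_t^d)^2\le\frac{\Lambda K}D\|\sigma_t\|_{p,q}^2.$$

By (3), (4) and (11), $[\sigma_t]\le C([w_t]+[Y_t])+C_D$. Apply conditional Jensen with exponent $p/2$, and use (10) and (11). For some positive $\delta=\delta(D)\to0$,

$$[Y_{t+1}]\le c^{\bar p}[Y_t]+\delta\big([w_t]+[Y_t]\big)+C_D.\tag{13}$$

*Step 3: conclusion.* Since $q\ge1$, we have $m(p,q)\ge c$. By (12) and (13), the quantity $\Sigma_t=[w_t]+[Y_t]/\sqrt\delta$ satisfies

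$$\Sigma_{t+1}\le\big(m(p,q)^{\bar p}+O(\sqrt\delta)\big)\Sigma_t+C_D.$$

This proves (8). By continuity of $m_\star(r)$, every $\lambda>m_\star$ admits a suitable pair $(p,q)$. The almost-sure bound follows from Markov's inequality, the Borel–Cantelli lemma and $F(w)-F(w^*)\le\frac L2\|w-w^*\|^2$. ∎

## Appendix B: Proof of Theorem 2

Define

$$\gamma=\frac{\sqrt K}D=D^{-(1-a/2)+o(1)},\qquad\rho_t=\sqrt{D/K}\,\max_i\|u_{i,t}\|,\qquad\Psi_t=\|w_t\|+\rho_t.$$

Lemma 2 limits how far $\Psi_t$ can fall in one round. Lemma 3 shows that $\Psi_t/\lambda^t$ very probably doubles within $O(\ln D)$ rounds. All constants are independent of $D$, the policy and the history.

**Lemma 2.** $\mathbb E[\rho_{t+1}^{-1/2}\mid\mathcal F_t]\le C\Lambda\|s_t\|^{-1/2}$. *In particular, $\Psi_t>0$ almost surely for all $t$.*

*Proof.* Let $w^\circ$ minimize $E$ on $\mathcal R$, and put $Y=Qw_{t+1}-w^\circ$. Strong convexity gives

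$$\max_i\|u_{i,t+1}\|\ge\|u_{t+1}\|\ge\|Y\|/\Lambda.$$

Given $\mathcal G_t$, each $Y^d$ is Gaussian with some variance $v_d$, and

$$v:=\sum_dv_d=\sum_dQ_{dd}(\sigma_t^d)^2\ge\frac K{\Lambda D}\sum_d(g_t^ds_t^d)^2.$$

For every real $x$, the variable $|z+x|$ stochastically dominates $|z|$. Jensen's inequality for $y\mapsto y^{-1/4}$, with weights $v_d/v$, therefore gives

$$\mathbb E[\|Y\|^{-1/2}\mid\mathcal G_t]\le v^{-1/4}\sum_{v_d>0}\frac{v_d}v\,\mathbb E\Big[\big|Y^d/\sqrt{v_d}\big|^{-1/2}\,\Big|\,\mathcal G_t\Big]\le v^{-1/4}\,\mathbb E|z|^{-1/2}.$$

The same inequality, with weights $(s_t^d)^2/\|s_t\|^2$, gives

$$\mathbb E[v^{-1/4}\mid\mathcal F_t]\le(\Lambda D/K)^{1/4}\,\|s_t\|^{-1/2}\,\mathbb Eg^{-1/2}.$$

The last expectation is finite because $1/G\le\sum_ih_i$. ∎

**Lemma 3.** *There are $\epsilon_0>0$ and $T=O(\ln D)$ such that, for large $D$ and every $t_0$,*

$$\mathbb P\big(\Psi_{t_0+t}<2\lambda^t\Psi_{t_0}\text{ for all }t\le T\mid\mathcal F_{t_0}\big)\le D^{-\epsilon_0}.$$

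*Proof.* Shift time so that $t_0=0$, and measure all sizes in units of $\Psi_0$. Call time $t$ *quiet* if $\Psi_t<2\lambda^t$. Below, "w.h.p." means with conditional probability $1-D^{-\Omega(1)}$.

We describe a construction that stops at the first time that is not quiet. It has $O(\ln D)$ stages, each of which succeeds w.h.p. We show that all stages cannot succeed while all times are quiet. A union bound then proves the lemma.

Choose $0<\Delta\le(1-a)/4$ such that $r=1-a/2+\Delta<1$ and $m_\star(r)>\lambda$. Let $(p_\omega,q_\omega)$ be given by (7) for this $r$. Fix $\lambda<\lambda_1<\lambda_2<m_\star(r)$, and set

$$H=\tfrac\Delta8\ln D,\qquad\pi_0=\mathbb P(gz\ge e\lambda)>0,\qquad C_1=1+3\ln(2/\pi_0).$$

Finally, choose $\epsilon>0$ with $C_1\epsilon\le\phi/3$ and $(1+1/p_1)C_1\epsilon\le\Delta/4$.

*Step 1: many entries rise above the leakage level.* If $\rho_0<1/2$, then $\|s_0\|\ge\|w_0\|\ge1/2$, and Lemma 2 gives $\rho_1\ge D^{-\epsilon}$ w.h.p. So at time $0$ or $1$, some worker has $\|u_i\|\ge D^{-\epsilon}\sqrt{K/D}$.

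The set $J=\{d:|u_i^d|\ge\|u_i\|/\sqrt{2D}\}$ carries at least half of $\|u_i\|^2$. By (5), $|J|\ge D/(2\Lambda)$ for large $D$. By (3), $s^d\ge D^{-\epsilon}\gamma/\sqrt2$ on $J$.

Let $\tilde z_t^d$ be $z_t^d$ times the sign of $cw_t^d-\tilde u_t^d$, taking the sign of zero to be $1$. These variables are i.i.d. standard normal and independent of $\mathcal G_t$. If $g_t^d\tilde z_t^d\ge e\lambda$, then

$$s_{t+1}^d\ge|w_{t+1}^d|\ge e\lambda s_t^d.$$

For $\lceil3\epsilon\ln D\rceil$ rounds, retain in $J$ only the entries for which this event occurs. The number retained in a round has mean $\pi_0|J|$. Its variance is at most $|J|D/M$, by independence across subbands. While $|J|\ge D^{1-C_1\epsilon}$, Chebyshev's inequality shows that at least a fraction $\pi_0/2$ is retained w.h.p. By induction, at the final time $t$,

$$|J|\ge D^{1-C_1\epsilon},\qquad|w_t^d|\ge D^\epsilon\gamma\lambda^t\quad(d\in J).\tag{14}$$

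*Step 2: arrays.* A $(B,n,\ell)$-*array* at time $t$ consists of $n$ entries in each of $B$ subbands, all satisfying $|w_t^d|\ge\ell$. Its score is

$$V_\omega=\ln\big(B^{1/p_\omega}n^{1/q_\omega}\ell\lambda^{-t}\big)=(1-\omega)V_0+\omega V_1.$$

In (14), at least $M|J|/(2D)$ subbands contain at least $|J|/(2M)$ entries of $J$ each. They give an array with $\ell=D^\epsilon\gamma\lambda^t$. For every $\omega$, its score satisfies

$$V_\omega\ge\big(\Delta-(1+1/p_1)C_1\epsilon-o(1)\big)\ln D\ge4H.\tag{15}$$

Call an array *good* if $\ell\ge D^\epsilon\gamma\lambda^t$, $V_0\ge0$ and $V_1\ge H$. At a quiet time, $\sqrt n\,\ell\le\|w_t\|<2\lambda^t$. Since $q_1=2$, this gives

$$e^{V_1}\le2B^{1/p_1}.\tag{16}$$

A good array at a quiet time therefore has $B\ge D^{\Omega(1)}$.

The data gradients are small on a good array. Let $J$ now denote its set of entries, let $T_0$ be any constant, and let $j\in[t,t+T_0]$ be quiet. Then (5) gives, for large $D$,

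$$\sum_{d\in J}(\bar u_j^d)^2\le4U\Lambda\max(|J|,K)\,\gamma^2\lambda^{2j}\le D^{-\epsilon}|J|\ell^2.\tag{17}$$

For $|J|\ge K$, the second inequality follows from the lower bound on $\ell$. For $|J|<K$, the condition $V_0\ge0$ gives $|J|\ell^2\ge K^{1-2r}\lambda^{2t}$. It then suffices to note that $K^{2r}\gamma^2\le D^{-(1-a)/2+o(1)}$.

*Step 3: truncated gains.* For $R>1$, let $\tau_R(x)=\min(|x|,R)$ if $|x|\ge1/R$, and let $\tau_R(x)=0$ otherwise. Put

$$\tilde\nu_q(g)=\inf\Big\{\big(\mathbb E_z\tau_R(x+\sigma z)^q\big)^{1/q}:\ |x-c|\le1/R,\ \ \sigma\ge(\theta-1/R)g\Big\}.$$

Take any sequences $R\to\infty$ and $\omega\to\omega'$. For fixed $g$, near-minimizing values of $\sigma$ have subsequential limits in $[\theta g,\infty]$. Since $\mathbb E|c+\sigma z|^q$ increases with $\sigma$, Fatou's lemma gives $\liminf\tilde\nu_{q_\omega}(g)\ge\nu_{q_{\omega'}}(g)$. By a second application of Fatou's lemma and compactness of $[0,1]$, we can fix $R$ such that

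$$\mathbb E\,\tilde\nu_{q_\omega}(g)^{p_\omega}\ge\lambda_2^{p_\omega}\qquad\text{for all }\omega\in[0,1].\tag{18}$$

*Step 4: raising one score.* We prove the following claim for a sufficiently large constant $T_0$.

> Take a good array at time $t$ and an $\mathcal F_t$-measurable $\omega$, with $\omega=0$ or $n\ge e^H$. Then w.h.p., either some time in $[t,t+T_0]$ is not quiet, or there is a $(B',n',\ell')$-array at time $t+T_0$ with
> $$V'_\omega\ge V_\omega+1,\qquad\ell'\ge\lambda^{T_0}\ell,\qquad B'/B,\ n'/n\in[R^{-2T_0},1].\tag{19}$$

Write $(p,q)=(p_\omega,q_\omega)$, and give each entry of the array the weight $y^d=1$. In round $j$, first set $y^d=0$ if $\bar u_j^d>|w_j^d|/R$. Then multiply every remaining nonzero weight by $\tau_R(w_{j+1}^d/w_j^d)$. Throughout, $|w^d|\ge\ell y^d$, and nonzero weights lie in $[R^{-T_0},R^{T_0}]$. With sums taken over the array, define

$$A_\beta=\frac1n\sum_{d\in\beta}(y^d)^q,\qquad Z=\frac1B\sum_\beta A_\beta^{p/q}.$$

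Initially $Z=1$. Consider a round $j$ that starts at a quiet time. There are three sources of error.

(a) *Discarded entries.* A newly discarded entry has $\bar u_j^d>\ell R^{-T_0-1}$. By (17), such entries form a fraction $O(D^{-\epsilon})$ of the array. The function $x^{p/q}$ is subadditive and concave, so discarding lowers $Z$ by $O(D^{-\epsilon p/q})$. Let $A_\beta$ now denote the values after discarding.

(b) *Receiver noise.* Condition on $\mathcal G_j$. By (2) and (3), each remaining ratio $w_{j+1}^d/w_j^d$ has the form used to define $\tilde\nu_q$. The new value of $A_\beta$ is therefore at least $\tilde\nu_q(g_\beta)^qA_\beta+e_\beta$, where the $e_\beta$ are independent and centered, with variance $O(1/n)$. Hence

$$Z_{\rm new}\ge\frac1B\sum_\beta\tilde\nu_q(g_\beta)^pA_\beta^{p/q}-\mathcal E.$$

If $\omega=0$, then $p=q$, and we take $\mathcal E=|B^{-1}\sum_\beta e_\beta|$, whose mean is $O(B^{-1/2})$. Otherwise we take $\mathcal E=B^{-1}\sum_\beta|e_\beta|^{p/q}$, whose mean is $O(n^{-p/(2q)})$.

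(c) *Fading.* Given $\mathcal F_j$, the displayed average has independent bounded terms, so its variance is $O(1/B)$. By (18), its mean is at least $\lambda_2^pB^{-1}\sum_\beta A_\beta^{p/q}$.

Each error has expected absolute value at most $D^{-\Omega(1)}$. As long as $Z\ge1$, Markov's inequality shows that $Z$ grows by a factor of at least $\lambda_1^p$ w.h.p. After $T_0$ rounds, $Z\ge\lambda_1^{pT_0}$.

To extract an array, round the nonzero weights down to powers of two. There are $O(T_0)$ possible values. By subadditivity, some value $y$, occurring $n_\beta$ times in subband $\beta$, satisfies

$$\frac1B\sum_\beta y^p(n_\beta/n)^{p/q}\ge\frac{\lambda_1^{pT_0}}{CT_0},$$

where $C$ depends only on $R$. Subbands with $n_\beta/n<R^{-2T_0}$ contribute at most $1$ to the left side, because $q\le2$. The others fall into $O(T_0)$ dyadic classes according to $n_\beta$. For large $T_0$, one class consists of $B'$ subbands, each with $n_\beta\ge n'$, such that

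$$(B'/B)^{1/p}(n'/n)^{1/q}\,y\ge\lambda_1^{T_0}(CT_0^2)^{-1/p_1}\ge e\lambda^{T_0}.$$

Take $\ell'=y\ell$. Since $B'\le B$, $n'\le n$ and $y\le R^{T_0}$, all three parts of (19) follow.

*Step 5: raising all scores.* Step 4 raises one chosen score but may lower the others. To control them together, define

$$\Phi=\min_{0\le\omega\le1}\Big\{V_\omega+H\Big(\omega+\frac{\omega^2}2\Big)\Big\}.$$

The minimizer $\omega^*$ is the projection of $(V_0-V_1)/H-1$ onto $[0,1]$. We apply Step 4 repeatedly, each time with $\omega=\omega^*$.

This choice is allowed. By (7), $V_0-V_1\le\ln n$, so $\omega^*>0$ implies $n\ge e^H$.

The difference $\Phi-V_0$ is a function of $V_1-V_0$ whose derivative is $\omega^*$, and this derivative is $(1/H)$-Lipschitz. By (19), $V_1-V_0$ changes by $O(1)$ in each application. Therefore

$$\Phi'-\Phi\ge V'_{\omega^*}-V_{\omega^*}-O(1/H)\ge\tfrac12.$$

By (15), $\Phi\ge4H$ initially, and hence throughout. Since $V_0\ge\Phi$ and $V_1\ge\Phi-\frac32H$, and since (19) preserves the lower bound on $\ell$, every array produced is good.

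At quiet times, however, (16) and $B\le D$ give $\Phi\le V_1+\frac32H=O(\ln D)$. After $O(\ln D)$ successful applications, some time must therefore fail to be quiet. ∎

**Completion of the proof of Theorem 2.** Put

$$X_t=\ln(\Psi_t/\lambda^t),\qquad N_t=\max\{0,\ln(\lambda\Psi_t/\rho_{t+1})\},$$

so that $X_{t+1}\ge X_t-N_t$. By (3), $\|s_t\|\ge\Psi_t/(2\sqrt D)$. For large $D$, Lemma 2 then gives

$$\mathbb P(N_t>x\mid\mathcal F_t)\le De^{-x/2}\qquad(x>0).$$

Consequently $\mathbb E[N_t^2\mid\mathcal F_t]=O(\ln^2D)$, and $N_t/t\to0$ almost surely.

Set $t_0=0$. Let $t_{k+1}$ be the first $t\in(t_k,t_k+T]$ with $X_t\ge X_{t_k}+\ln2$, or $t_k+T$ if there is none. Put $\Gamma_k=\min(X_{t_{k+1}}-X_{t_k},\ln2)$. Lemma 3 and the Cauchy–Schwarz inequality give, for large $D$,

$$\mathbb E[\Gamma_k\mid\mathcal F_{t_k}]\ge(1-D^{-\epsilon_0})\ln2-D^{-\epsilon_0/2}\,O(T\ln D)\ge\tfrac12.$$

Fix such a $D$. The $\Gamma_k$ have uniformly bounded second moments, so the martingale strong law gives $X_{t_k}\to\infty$ almost surely. Between consecutive stopping times, $X_t$ falls by at most a sum of $T$ of the $N_j$, which is $o(t)$. Hence $\liminf\Psi_t^{1/t}\ge\lambda$. Since $\rho_{t+1}\ge e^{-N_t}\Psi_t$, also $\liminf\rho_t^{1/t}\ge\lambda$.

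Finally, Assumption 2 gives

$$\rho_t\le C_D\big(1+\|Qw_t-w^\circ\|\big),\qquad F(w_t)\ge E(w^\circ)+\frac{\|Qw_t-w^\circ\|^2}{2\alpha\Lambda}.$$

Together these prove the theorem. ∎

## References

[1] X. Fan, Y. Wang, Y. Huo, and Z. Tian, "Joint optimization of communications and federated learning over the air," arXiv:2104.03490, 2021.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[3] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

[4] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[5] J. Zhu, Y. Shi, Y. Zhou, C. Jiang, W. Chen, and K. B. Letaief, "Over-the-air federated learning and optimization," arXiv:2310.10089, 2023.

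[6] H. H. Yang, Z. Chen, T. Q. S. Quek, and H. V. Poor, "Revisiting analog over-the-air machine learning: The blessing and curse of interference," arXiv:2107.11733, 2021.

[7] H. Kesten, "Random difference equations and renewal theory for products of random matrices," *Acta Math.*, vol. 131, 1973.

[8] L. Hodgkinson and M. W. Mahoney, "Multiplicative noise and heavy tails in stochastic optimization," in *Proc. ICML*, 2021.

[9] A. Meterez, P. A. Nair, D. Morwani, C. Pehlevan, S. Kakade, and A. Damian, "A defense of the quadratic model," arXiv:2607.21716, 2026.

[10] J.-P. Bouchaud and M. Mézard, "Wealth condensation in a simple model of economy," *Physica A*, vol. 282, 2000.

[11] M. Bernard, J.-P. Bouchaud, and P. Le Doussal, "A mean-field theory for heterogeneous random growth with redistribution," arXiv:2503.23189, 2025.

[12] B. Derrida and H. Spohn, "Polymers on disordered trees, spin glasses, and traveling waves," *J. Stat. Phys.*, vol. 51, 1988.

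[13] J. Cook and B. Derrida, "Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights," *J. Stat. Phys.*, vol. 61, 1990.

[14] B. Derrida and E. Gardner, "Solution of the generalised random energy model," *J. Phys. C*, vol. 19, 1986.

[15] E. Bolthausen and N. Kistler, "A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM," in *Probability in Complex Physical Systems*. Springer, 2012.

[16] S. Shalev-Shwartz, "Online learning and online convex optimization," *Found. Trends Mach. Learn.*, vol. 4, no. 2, 2012.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.

[18] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
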